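\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\C}{{\mathcal C}}
\newcommand{\K}{{\mathcal S^n_k}}
\newcommand{\Pol}{{\mathcal P}}
\newcommand{\En}{{\mathcal E}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclarePairedDelimiter{\norm}{\|}{\|}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}

\begin{document}

\title{On the risk of shape-constrained least squares estimators\\ under misspecification at every noise level}
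\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fang and Guntuboyina showed that, as the noise tends to zero, least squares over a polyhedron estimates the projection of the mean at least as well when the model is wrong as when it is right. We prove that for monotone, convex and all higher order monotone regression on an equispaced design, this comparison holds at every noise level, every sample size and every design point, up to a constant depending only on the order. We determine the order of the pointwise risk at every element of the constraint set, show that it matches a two-point lower bound for all estimators, and show that no amount of misspecification increases it. There are no regularity assumptions and no logarithmic losses. In particular, the $k$-monotone least squares estimator attains the pointwise rate $n^{-k/(2k+1)}$ at smooth targets for every $k$. The comparison fails in bivariate isotonic regression, where misspecification can multiply the risk by a factor of order $n^{1/4}$.
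\end{abstract}

\section{Introduction}

Suppose that we observe
\[
Y=\theta^*+\sigma Z,\qquad Z\sim N(0,I_n),
\]
with $\theta^*\in\R^n$ unknown, and compute the least squares estimator $\hat\theta\coloneqq\Pi_\C(Y)$, the Euclidean projection of $Y$ onto a closed convex set $\C$. If $\theta^*\notin\C$, the model is misspecified and the target of the estimator is
\[
\theta_0\coloneqq\Pi_\C(\theta^*).
\]
As in \cite{FG}, we measure accuracy by the misspecified risk and the excess risk,
\[
M(\hat\theta,\theta^*)\coloneqq\E_{\theta^*}\norm{\hat\theta-\theta_0}^2,\qquad
E(\hat\theta,\theta^*)\coloneqq\E_{\theta^*}\norm{\hat\theta-\theta^*}^2-\norm{\theta_0-\theta^*}^2 .
\]
One always has $M\le E$. When $\theta^*\in\C$, both equal the usual risk $R(\hat\theta,\theta^*)$.

Fang and Guntuboyina \cite{FG} discovered that misspecification can help. For polyhedral $\C$, they proved that $M/\sigma^2$ and $E/\sigma^2$ converge, as $\sigma\downarrow0$, to the statistical dimension of a face of the tangent cone at $\theta_0$. The limit of $R(\hat\theta,\theta_0)/\sigma^2$ is the statistical dimension of the whole tangent cone \cite{OH}. In the limit, therefore, data generated from $\theta^*$ give an estimate of $\theta_0$ that is at least as good as the one from data generated from $\theta_0$ itself.

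This limit is taken with $n$ fixed. Nonparametric regression concerns the opposite regime, in which $\sigma$ is fixed and $n$ is large, and \cite{FG} raises the problem of finding bounds that depend on $\sigma$. The underlying question is whether correct specification remains the least favorable case at every noise level. Upper bounds in terms of tangent cones or localized Gaussian widths \cite{Bellec} do not settle it, because they can exceed the actual well-specified risk.

We answer this question for the standard univariate shape constraints. Let $D$ be the $k$th order forward difference operator and let
\[
\K\coloneqq\{\theta\in\R^n:(D\theta)_j\ge0\text{ for }1\le j\le n-k\}
\]
be the cone of \emph{$k$-monotone} sequences. The cases $k=1$ and $k=2$ are isotonic and convex regression. For $\theta_0\in\K$, let $h_i$ be the radius of the smallest window around $i$ inside which $\theta_0$ can be changed by $\sigma$, in Euclidean norm, without leaving $\K$. Our main result, Theorem~\ref{thm:main}, shows that
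\begin{equation}\label{eq:pointwise}
\sup_{\theta^*:\,\Pi_\K(\theta^*)=\theta_0}\E_{\theta^*}(\hat\theta_i-\theta_{0,i})^2
\;\asymp\;\Var_{\theta_0}(\hat\theta_i)\;\asymp\;\frac{\sigma^2}{h_i}
\end{equation}
and
\begin{equation}\label{eq:global}
\sup_{\theta^*:\,\Pi_\K(\theta^*)=\theta_0}E(\hat\theta,\theta^*)
\;\asymp\;R(\hat\theta,\theta_0)\;\asymp\;\sigma^2\sum_{i=1}^n\frac1{h_i}
\end{equation}
for all $n$, $\sigma$, $\theta_0$ and $i$, with constants depending only on $k$. Moreover, $\sigma^2/h_i$ is a lower bound for any estimator in a well-specified problem with only two candidate means, one of which is $\theta_0$. Thus least squares under arbitrary misspecification attains, at every point, the local benchmark of the correctly specified model.

Much is known when $k=1$, where the min--max formula gives direct access to $\hat\theta_i$. Risk bounds were obtained by Zhang \cite{Zhang} and, with misspecification allowed, in \cite{CGS,YB}. Jankowski \cite{Jan} treats the misspecified Grenander estimator. Recently Shang \cite[Theorem 6]{Shang} determined the order of $R(\hat\theta,\theta_0)$ for every monotone $\theta_0$, which corresponds to the second relation in \eqref{eq:global} for $k=1$.

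There is no such formula for $k\ge2$. For $k=2$, the pointwise results that we know of assume correct specification and local regularity, and are asymptotic or lose a logarithm \cite{Mammen,GJW,DFJ,CW}. Cai, Low and Xia \cite{CLX} and Cai and Low \cite{CL} developed the two-point benchmark for monotone and convex functions, and attained it with procedures designed for that purpose. For $k\ge3$, Balabdaoui and Wellner \cite{BW} derived the pointwise rate $n^{-k/(2k+1)}$ in the corresponding density problem, conditionally on a conjecture about Hermite spline interpolation whose original form was later disproved \cite{BFW}. Corollary~\ref{cor:smooth} gives this rate in regression unconditionally. To our knowledge, \eqref{eq:pointwise} is new for every $k\ge2$.

Section~\ref{sec:background} fixes notation. The main theorem is stated and proved in Section~\ref{sec:main}, and Section~\ref{sec:examples} applies it to smooth targets and to splines. Section~\ref{sec:discussion} considers other constraint sets. There we show that \eqref{eq:global} is not a consequence of convexity alone: the comparison of risks fails by a power of $n$ in bivariate isotonic regression. The lemmas are proved in the appendix.

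\section{Background and Notation}\label{sec:background}

Fix $n>k\ge1$ and write $[n]=\{1,\dots,n\}$ and $\Pi=\Pi_\K$. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $k$. Vectors are extended by zero to sequences on $\Z$. An \emph{interval} is a finite set of consecutive integers, and $B(x,r)\coloneqq\{y\in\Z:|y-x|<r\}$. For an interval $A$, let $\norm{u}_A$ be the Euclidean norm of the restriction of $u$ to $A$, and let
\[
V(u;A)\coloneqq\max_{y\in A}|u_y|+\sum_{y,\,y+1\in A}|u_{y+1}-u_y|,\qquad
S(z;A)\coloneqq\max_{\text{intervals }I\subseteq A}\Big|\sum_{y\in I}z_y\Big|.
\]
Abel summation gives $|\sum_{y\in A}z_yu_y|\le S(z;A)V(u;A)$.

For $A=\{a,\dots,b\}$, put $A'\coloneqq\{a-k,\dots,b\}$. This is the set of $j$ for which $(Du)_j$ involves a coordinate in $A$. With $\nabla F_x=F_x-F_{x-1}$, the adjoint of $D$ is $D^\top=(-\nabla)^k$. Let $\Pol$ be the space of polynomials of degree less than $k$. Then $D^\top F=0$ on $A$ if and only if $F$ agrees on $A'$ with an element of $\Pol$.

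We use four elementary facts.

\begin{itemize}
\item[(F1)] If $u$ has finite support, summation by parts and the Leibniz rule give
\[
\sum_j\chi_jF_j(Du)_j=\sum_x\chi_xu_x(D^\top F)_x+\sum_xu_x\Gamma_x,\qquad
|\Gamma_x|\lesssim\sum_{m=1}^k|\nabla^m\chi_x|\,|\nabla^{k-m}F_{x-m}|.
\]
Our sequences $\chi$ are restrictions of smooth functions, so $|\nabla^m\chi_x|\le\sup_{[x-m,x]}|\chi^{(m)}|$.

\item[(F2)] The divided difference of $F$ at integers $j_0<\dots<j_m$ is a convex combination of the numbers $\nabla^mF_y/m!$ with $j_0+m\le y\le j_m$; see \cite{deBoor}.

\item[(F3)] If a polynomial of degree at most $k$ is bounded by $1$ on an interval of $b\ge k+1$ integers, then its $m$th differences are $\lesssim b^{-m}$ within distance $k$ of that interval. This follows from Lagrange interpolation at nearly equispaced points.

\item[(F4)] Let $\ell:\Z\to\{1,2,\dots\}$ satisfy $|\ell_{x+1}-\ell_x|\le1$. Given $x_0$, define $x_{m\pm1}=x_m\pm\lceil\ell_{x_m}/8\rceil$ for $\pm m\ge0$, and set
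\[
L_m=\ell_{x_m},\qquad I_m=\{x_m,\dots,x_{m+1}-1\},\qquad I_m^*=B(x_m,L_m/2).
\]
Then $1/2\le L_{m+1}/L_m\le2$, $|I_m|\asymp L_m$, $I_m\subseteq B(x_m,L_m/4)$, and $\ell\asymp L_m$ on $I_m^*$. Consequently $\sum_{x\in I_m}1/\ell_x\asymp1$, and $I_m^*$ meets $I_{m'}$ only if $|m-m'|\lesssim1$.
\end{itemize}

Finally, for any closed convex $\C$, the optimality condition $\inner{Y-\hat\theta,\theta_0-\hat\theta}\le0$ gives
\begin{equation}\label{eq:basic}
\norm{\hat\theta-\theta^*}^2-\norm{\theta_0-\theta^*}^2\le2\sigma\inner{Z,\hat\theta-\theta_0}-\norm{\hat\theta-\theta_0}^2 .
\end{equation}

\section{Main theorem: the risk at every noise level}\label{sec:main}

For $\theta_0\in\K$ and an interval $A\subseteq[n]$, define the \emph{capacity}
\[
\capa(A)\coloneqq\sup\{\norm w:\ w\text{ is supported in }A,\ \theta_0+w\in\K\}.
\]
We set $\capa(A)=\infty$ if $A\not\subseteq[n]$. The \emph{local bandwidth} at $i$ is
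\[
h_i=h_i(\theta_0,\sigma)\coloneqq\min\{r\in\{1,2,\dots\}:\capa(B(i,r))\ge\sigma\}.
\]
Clearly $|h_{i+1}-h_i|\le1$. Since $\{1\}$ and $\{n\}$ have infinite capacity, $B(i,h_i)\subseteq[n]$ for $i\in[n]$.

\begin{theorem}[Risk of $k$-monotone regression]\label{thm:main}
Let $\theta_0\in\K$, $\sigma>0$, $i\in[n]$ and $\hat\theta=\Pi(Y)$.
\begin{itemize}
\item[(a)] For every $\theta^*\in\R^n$ with $\Pi(\theta^*)=\theta_0$ and every $t>0$,
\[
\P_{\theta^*}\Big(|\hat\theta_i-\theta_{0,i}|>\frac{Ct\sigma}{\sqrt{h_i}}\Big)\le2e^{-t^2},
\qquad\text{and}\qquad
E(\hat\theta,\theta^*)\le C\sigma^2\sum_{j=1}^n\frac1{h_j}.
\]
\item[(b)] For every $a\in\R$, we have $\P_{\theta_0}\big(|\hat\theta_i-a|\ge c\sigma/\sqrt{h_i}\big)\ge c$.
\item[(c)] There is $\theta\in\K$ with $\norm{\theta-\theta_0}\le\sigma$ such that every estimator of the $i$th coordinate of the mean has mean squared error at least $c\sigma^2/h_i$ at $\theta_0$ or at $\theta$.
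\end{itemize}
In particular, \eqref{eq:pointwise} and \eqref{eq:global} hold.
\end{theorem}

Parts (a) and (b) compare all moments. For each $p>0$,
\[
\E_{\theta^*}|\hat\theta_i-\theta_{0,i}|^p\le C_{k,p}\,\E_{\theta_0}|\hat\theta_i-\theta_{0,i}|^p ,
\]
so correct specification is least favorable, up to a constant, for every weighted $\ell_p$ loss. They also show that the well-specified bias never exceeds a constant multiple of the standard deviation, even at the boundary or next to a singularity of $\theta_0$.

The capacity can be read off from $\mu\coloneqq D\theta_0\ge0$.

\begin{lemma}[Dual formula]\label{lem:cap}
Let $A$ be a nonempty interval with $A'\subseteq[n-k]$. Then $\capa(A)\asymp|A|^{k-1/2}\Lambda(A)$, where
\[
\Lambda(A)\coloneqq\min\Big\{\sum_{j\in A'}q(j)\mu_j:\ q\in\Pol,\ q\ge0\text{ on }A',\ \max_{A'}q=1\Big\}.
\]
\end{lemma}

The next lemma gives two situations in which the Euclidean norm of an error controls its maximum and its variation.

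\begin{lemma}[Interior regularity]\label{lem:var}
Let $\theta_0$ and $\theta_0+u$ belong to $\K$, let $r\ge1$ be an integer, and let $A=B(x,r-1)\subseteq[n]$. Suppose that $A$ is empty, or $\capa(A)<\sigma$, or $Du$ has at most $k-1$ sign changes on $A'$ (ignoring zeros). Then
\[
V(u;B(x,r/4))\lesssim r^{-1/2}\big(\norm u_{B(x,r/2)}+\sigma\big).
\]
In particular, this holds with $r=h_x$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

The proof rests on a deterministic bound for one coordinate of the projection. Fix $i\in[n]$ and a real number $h\ge1$. For a dyadic interval $A=\{2^ls+1,\dots,2^l(s+1)\}$ put
\[
\rho(A)\coloneqq\frac{(h+|A|+\dist(i,A))^2}{h|A|},\qquad\text{and let}\qquad
\norm z_{i,h}\coloneqq\sup_{A\text{ dyadic}}\frac{|\sum_{y\in A}z_y|}{|A|^{1/2}\rho(A)^\gamma}.
\]
This norm discounts the intervals that are far from $B(i,h)$ in position or in length. The exponent $\gamma$ is provided by the following lemma.

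\begin{lemma}[Key lemma]\label{lem:key}
There is $\gamma\in(0,1/4]$, depending only on $k$, such that for all $\theta^*,z\in\R^n$, $\sigma>0$, $i\in[n]$ and $1\le h\le h_i(\Pi(\theta^*),\sigma)$,
\[
|\Pi(\theta^*+z)_i-\Pi(\theta^*)_i|\lesssim\frac{\sigma+\norm z_{i,h}}{\sqrt h}.
\]
\end{lemma}

The idea is as follows. Let $u$ be the difference of the two projections and $\Phi$ the difference of their Lagrange multipliers. The vector $\theta^*$ cancels from the equation linking $u$ to $\Phi$, and $\Phi_j(Du)_j\le0$ for every $j$. On any window, therefore, either $Du$ has few sign changes and $u$ is regular, or $\Phi$ oscillates and is small. At the scale where one alternative turns into the other, both conclusions are available. We then localize the energy $\sum u_x^2$ with a weight that decays exponentially at that scale. Exponential localization is a classical device for linear problems \cite{CT,Demko}. Here the scale depends on the solution.

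For the lower bound we need two points near $\theta_0$ at which the $i$th coordinate of the projection is stable.

\begin{lemma}[Stable alternatives]\label{lem:alt}
Let $\theta_0\in\K$, $i\in[n]$ and $h=h_i(\theta_0,\sigma)$. There are $\theta',\theta''\in\K$ and a real number $h'\ge1$ with $h'\gtrsim h$ such that
\[
\norm{\theta'-\theta_0}+\norm{\theta''-\theta_0}\lesssim\sigma,\qquad\theta''_i-\theta'_i\gtrsim\sigma/\sqrt h,
\]
and $\min\{h_i(\theta',s),h_i(\theta'',s)\}\ge h'$ for every $s>0$.
\end{lemma}

All four lemmas are proved in Appendix~\ref{sec:proofs}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\rho(A)\le T$, then $h/T\le|A|\le Th$ and $\dist(i,A)\le T|A|$. Hence there are $\lesssim T^2$ such dyadic intervals, and a union bound gives
\begin{equation}\label{eq:tail}
\P(\norm Z_{i,h}>t)\le\sum_A2e^{-t^2\rho(A)^{2\gamma}/2}\lesssim e^{-t^2/4},\qquad t\ge1.
\end{equation}
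\v{S}id\'ak's inequality \cite{Sidak} states that $\P(|G_l|\le t_l\text{ for all }l)\ge\prod_l\P(|G_l|\le t_l)$ for centered jointly Gaussian variables $G_l$. With the same count, it gives, for every $\eta>0$,
\begin{equation}\label{eq:small}
\P(\norm Z_{i,h}\le\eta)\ge\prod_A\P\big(|Z_1|\le\eta\rho(A)^\gamma\big)\ge p(\eta,k)>0 .
\end{equation}

(a) The tail bound follows from \eqref{eq:tail} and Lemma~\ref{lem:key} with $z=\sigma Z$ and $h=h_i$. It implies $M(\hat\theta,\theta^*)\lesssim\sigma^2N$, where $N\coloneqq\sum_{j\in[n]}1/h_j$.

For the excess risk, apply (F4) with $\ell_x=h_x$. Each $I_m$ that meets $[n]$ is contained in $[n]$, so there are $\lesssim N$ of them. With $u=\hat\theta-\theta_0$, Abel summation and Lemma~\ref{lem:var} give
\[
\inner{Z,u}\lesssim\sum_{m:\,I_m\subseteq[n]}\frac{S(Z;I_m)}{\sqrt{L_m}}\big(\norm u_{I_m^*}+\sigma\big).
\]
By Doob's inequality, $\E S(Z;I_m)^2\lesssim L_m$. The sets $I_m^*$ have bounded overlap, so the Cauchy--Schwarz inequality yields $\E\inner{Z,u}\lesssim\sqrt N(\sqrt M+\sigma\sqrt N)\lesssim\sigma N$. Now use \eqref{eq:basic}.

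(b) Take $\theta',\theta'',h'$ from Lemma~\ref{lem:alt}, put $\Delta=\theta''_i-\theta'_i$, and let $\theta\in\{\theta',\theta''\}$. Apply Lemma~\ref{lem:key} at $\theta$, with $\eta\sigma$ in place of $\sigma$. On the event $\{\norm Z_{i,h'}\le\eta\}$ it gives
\[
|\Pi(\theta+\sigma Z)_i-\theta_i|\le C\eta\sigma/\sqrt{h'}\le\Delta/3,
\]
provided $\eta=\eta(k)$ is small. By \eqref{eq:small}, the event $\Omega_\theta=\{|\hat\theta_i-\theta_i|\le\Delta/3\}$ satisfies $\P_\theta(\Omega_\theta)\gtrsim1$. The Cauchy--Schwarz inequality, applied to the likelihood ratio, gives
\[
\P_{\theta_0}(\Omega_\theta)\ge\P_\theta(\Omega_\theta)^2\exp(-\norm{\theta-\theta_0}^2/\sigma^2)\gtrsim1 .
\]
Under $\theta_0$, the estimator $\hat\theta_i$ thus falls with probability $\gtrsim1$ into each of two intervals at distance $\Delta/3$. Every $a$ is at distance at least $\Delta/6$ from one of them.

(c) One of $\theta',\theta''$ differs from $\theta_0$ by at least $\Delta/2$ in coordinate $i$. Shrinking it towards $\theta_0$ by a constant factor gives $\theta\in\K$ with $\norm{\theta-\theta_0}\le\sigma$ and $|\theta_i-\theta_{0,i}|\gtrsim\sigma/\sqrt{h_i}$. The total variation distance between $\P_\theta$ and $\P_{\theta_0}$ is at most $1/2$. So any estimator errs by at least $|\theta_i-\theta_{0,i}|/2$, with probability at least $1/4$, under one of them.
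\end{proof}

\section{Examples}\label{sec:examples}

Throughout this section $\theta^*\in\R^n$ is arbitrary and $\theta_0=\Pi(\theta^*)$.

\subsection{Locally smooth targets}

\begin{corollary}[Pointwise rates]\label{cor:smooth}
Let $0<\beta\le k$, $d\ge1$ and $B(i,d)\subseteq[n]$. Suppose that for some $p\in\Pol$ we have $|\theta_{0,y}-p(y)|\le L(|y-i|/n)^\beta$ for all $y\in B(i,d)$. Then
\[
\E_{\theta^*}(\hat\theta_i-\theta_{0,i})^2\lesssim L^{2/(2\beta+1)}\Big(\frac{\sigma^2}n\Big)^{2\beta/(2\beta+1)}+\frac{\sigma^2}d .
\]
\end{corollary}

\begin{proof}
Write $h=h_i$. By \eqref{eq:pointwise} we may assume $h\le cd$ with $c$ small. Choose $\chi\ge0$ equal to $1$ on $B(i,h)'$, such that $\chi$ and $D^\top\chi$ are supported in $B(i,Ch)\subseteq B(i,d)$ and $|D^\top\chi|\lesssim h^{-k}$. Taking $q=1$ in Lemma~\ref{lem:cap}, we obtain
\[
\sigma\le\capa(B(i,h))\lesssim h^{k-1/2}\inner{\chi,\mu}=h^{k-1/2}\inner{D^\top\chi,\theta_0-p}\lesssim Lh^{1/2}(h/n)^\beta .
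\]
Solve for $h$ and apply \eqref{eq:pointwise}.
\end{proof}

Suppose $\theta_{0,y}=f(y/n)$, where $f$ has a bounded $k$th derivative near an interior point of $[0,1]$. Then the error at that point is $O_P(n^{-k/(2k+1)})$, whatever the behavior of $f$ elsewhere. If $f$ is locally a polynomial of degree less than $k$, the error is $O_P(n^{-1/2})$. The estimator adapts to $\beta$ and $L$ at no logarithmic cost.

\subsection{Splines}

Call $j$ a \emph{knot} of $\theta_0$ if $\mu_j>0$. When $k\le2$, any window with a knot in its interior has positive capacity. For small $\sigma$, the bandwidth $h_i$ is then of the order of one plus the distance from $i$ to the nearest knot or endpoint. So $m$ equally spaced knots give the familiar risk $\sigma^2m\log(en/m)$ of \cite{CGS,Bellec}. From order three onwards, isolated knots no longer cost a logarithm.

\begin{corollary}[Splines of order at least three]
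Let $k\ge3$, and suppose that any two knots of $\theta_0$ are at distance at least $n/m$. Then $E(\hat\theta,\theta^*)\lesssim\sigma^2(m+\log n)$.
\end{corollary}

\begin{proof}
If $A'\subseteq[n-k]$ contains at most one knot $j_0$, then $\Lambda(A)=0$, because $(j-j_0)^2\in\Pol$. By Lemma~\ref{lem:cap}, $h_i\gtrsim\min\{n/m,i,n+1-i\}$. Now apply \eqref{eq:global}.
\end{proof}

\section{Further discussion}\label{sec:discussion}

\subsection{General convex sets}

For an arbitrary closed convex set, the excess risk is controlled by the well-specified risk at \emph{lower} noise levels. Write $R_s\coloneqq\E\norm{\Pi_\C(\theta_0+sZ)-\theta_0}^2$. Integral representations of the kind used below are developed in \cite{PZ}.

\begin{proposition}\label{prop:general}
For every closed convex $\C$ of dimension $d$ and every $\theta^*\in\R^n$,
\[
E(\hat\theta,\theta^*)\le\sigma\int_0^\sigma\frac{R_s}{s^2}\,ds\le2\sigma\sqrt{dR_\sigma}.
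\]
\end{proposition}

\begin{proof}
Let $g(s)=\sup\{2s\inner{Z,u}-\norm u^2:\theta_0+u\in\C\}$, which is attained at $u_s=\Pi_\C(\theta_0+sZ)-\theta_0$. By \eqref{eq:basic}, $E(\hat\theta,\theta^*)\le\E g(\sigma)$. Since $g'(s)=2\inner{Z,u_s}$, the derivative of $g(s)/s$ is $\norm{u_s}^2/s^2$. Also $0\le g(s)/s\le s\norm Z^2$. Integrating gives the first inequality.

The vector $u_s$ minimizes $\norm u^2/s-2\inner{Z,u}$, so $\norm{u_s}$ is nondecreasing in $s$. Hence $R_s\le\min\{ds^2,R_\sigma\}$ for $s\le\sigma$, which gives the second inequality.
\end{proof}

When $R_\sigma\asymp\sigma^2$, this allows misspecification to inflate the risk by a factor $\sqrt d$. We next show that this can happen.

\subsection{Bivariate isotonic regression}

Given design points $t_1,\dots,t_n\in\R^2$, with repetitions allowed, let $\C$ consist of the $\theta$ with $\theta_i\le\theta_j$ whenever $t_i\le t_j$ coordinatewise. The following reversal concerns one constraint set and two means. Reversals for one mean and two nested sets are studied in \cite{AG}.

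\begin{proposition}
Let $\sigma=1$ and let $N$ be a large perfect square. There are a design with $n\asymp N^2$ observations at $d=2N+3$ distinct points, and a mean $\theta^*$, such that
\[
R(\hat\theta,\theta_0)\lesssim1\qquad\text{and}\qquad M(\hat\theta,\theta^*)\gtrsim\sqrt d\asymp n^{1/4}.
\]
\end{proposition}

\begin{proof}
Place $W_1=N^2$, $W_2=N^{3/2}$ and $W_3=N^2$ observations at $(0,0)$, $(1,1)$ and $(2,2)$, and call their averages $\bar Y_1,\bar Y_2,\bar Y_3$. Place single observations $U_1,\dots,U_N$ on an antichain in $(0,1)^2$, and $U'_1,\dots,U'_N$ on an antichain in $(1,2)^2$. With $g=N^{-1/2}$, let $\theta_0$ equal $-g$ below $(1,1)$, $0$ at $(1,1)$, and $g$ above it.

Given fitted values $a_1\le a_2\le a_3$ at the repeated points, the remaining fitted values are $U_l$ clipped to $[a_1,a_2]$ and $U_l'$ clipped to $[a_2,a_3]$. Thus $(\hat a_1,\hat a_2,\hat a_3)$ minimizes $\sum_jf_j(a_j)$ subject to $a_1\le a_2\le a_3$, where
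\begin{align*}
f_1'(a)&=W_1(a-\bar Y_1)+\textstyle\sum_l(a-U_l)_+,\\
f_2'(a)&=W_2(a-\bar Y_2)-\textstyle\sum_l(U_l-a)_++\sum_l(a-U_l')_+,\\
f_3'(a)&=W_3(a-\bar Y_3)-\textstyle\sum_l(U_l'-a)_+ .
\end{align*}
Put $a^0=(-g,0,g)$. Strong convexity and the feasibility of $a^0$ give
\[
\sum_jW_j(\hat a_j-a_j^0)^2\le\sum_jf_j'(a_j^0)^2/W_j .
\]
Under $\theta_0$, the variable $f_2'(0)$ is centered by symmetry and has variance at most $W_2+2N$. For $j=1,3$ we have $\E f_j'(a_j^0)^2\le W_j+N^2$. So the right side has expectation at most $7$. All fitted values on the antichains lie in $[\hat a_1,\hat a_3]$, and they contribute $\lesssim Ng^2+N/W_1\lesssim1$ to the risk. Hence $R(\hat\theta,\theta_0)\lesssim1$.

Now let $\theta^*=\theta_0+v$, where $v$ is $1$ on the upper antichain, $-1/N$ at $(2,2)$, and $0$ elsewhere. Then $\inner{v,\theta}\le0=\inner{v,\theta_0}$ for $\theta\in\C$, so $\Pi_\C(\theta^*)=\theta_0$. Under $\theta^*$, as $N\to\infty$,
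\[
f_2'(g/4)/N\to\tfrac14-\E(Z_1)_++\E(Z_1-1)_+<-0.06
\]
in probability. Also $f_3'(g/4)\le W_3(g/4-\bar Y_3)<0$ with probability tending to one. When both derivatives are negative, $\hat a_2\ge g/4$. Otherwise, replacing $\hat a_j$ by $\max\{\hat a_j,g/4\}$ for $j=2,3$ would lower the objective. Therefore $M(\hat\theta,\theta^*)\gtrsim W_2g^2=\sqrt N$.
\end{proof}

In the well-specified model, the two antichains push the middle value in opposite directions and their effects cancel. Misspecification weakens one of them, and a large bias results.

\subsection{Other designs, and the size of the gain}

A weaker comparison, in both directions, holds for many polyhedral cones. Let $T_\C(\theta)$ be the tangent cone at $\theta$, let $\delta(T)=\E\norm{\Pi_T(Z)}^2$, and let $F(\theta)$ be the smallest face of $\C$ containing $\theta$.

\begin{proposition}\label{prop:kappa}
Let $\C$ be a polyhedral cone with $\delta(T_\C(\theta))\le\kappa\dim F(\theta)$ for all $\theta\in\C$. Then for all $\theta^*$ and $\sigma$,
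\[
\frac{R(\hat\theta,\theta_0)}{1+2\kappa^2}\le M(\hat\theta,\theta^*)\le E(\hat\theta,\theta^*)\le4\kappa R(\hat\theta,\theta_0).
\]
\end{proposition}

\begin{proof}
Let $\nu(\theta^*)=\E_{\theta^*}\dim F(\hat\theta)$. Stein's identity gives $\E_{\theta^*}\inner{Z,\hat\theta}=\sigma\nu(\theta^*)$; see \cite{MW}. If $\tilde\theta$ is an independent copy of $\hat\theta$, then $\hat\theta-\tilde\theta\in T_\C(\tilde\theta)$, so
\[
\sigma\nu(\theta^*)=\E\inner{Z,\hat\theta-\tilde\theta}\le\E\big[\norm{\Pi_{T_\C(\tilde\theta)}(Z)}\,\norm{\hat\theta-\tilde\theta}\big]\le\sqrt{2\kappa\,\nu(\theta^*)M(\hat\theta,\theta^*)}.
\]
Thus $\sigma^2\nu(\theta^*)\le2\kappa M(\hat\theta,\theta^*)$ for every $\theta^*$. In the notation of the proof of Proposition~\ref{prop:general},
\[
E(\hat\theta,\theta^*)\le\E g(\sigma)\le2\sigma^2\nu(\theta_0)\le4\kappa R(\hat\theta,\theta_0).
\]
For the lower bound we use Bellec's inequality \cite[Corollary 2.2]{Bellec}, which states that $R(\hat\theta,\theta_0)\le\norm{\theta-\theta_0}^2+\sigma^2\delta(T_\C(\theta))$ for all $\theta\in\C$. Averaging over $\theta=\tilde\theta$ gives $R(\hat\theta,\theta_0)\le M(\hat\theta,\theta^*)+\kappa\sigma^2\nu(\theta^*)$.
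\end{proof}

Consider $k$-monotone regression on any $n$ distinct real design points, defined through divided differences. If $\theta$ has $m$ knots, then $\dim F(\theta)=k+m$. Each tangent vector is $k$-monotone on $m+1$ intervals, and so has at most $k(m+1)$ monotone pieces. The monotone cone of an interval has statistical dimension at most $\log(en)$. Gaussian concentration and a union bound over intervals therefore give $\kappa\lesssim\log(en)$.

On any such design, then, misspecification increases the risk by at most a factor of order $\log n$, and decreases it by at most a factor of order $\log^2n$. A decrease by a factor of order $\log n$ does occur \cite{FG}. We do not know whether the upper comparison holds without the logarithm for all designs, or whether $\log^2n$ can be replaced by $\log n$.

\appendix

\section{Proofs of lemmas in Section~\ref{sec:main}}\label{sec:proofs}

\subsection{Proofs of Lemmas~\ref{lem:cap} and~\ref{lem:var}}

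We first construct test sequences that are dominated by a given polynomial.

\begin{lemma}\label{lem:test}
Let $A$ be an interval with $|A|=b\ge1$, let $q\in\Pol$ satisfy $\max_{A'}|q|=1$, and let $s:\Z\to[-1,1]$. There is $Q:\Z\to\R$ with $\nabla^{k-1}Q=s$ such that $|Q|\lesssim b^{k-1}|q|$ on $A'$, and $|\nabla^mQ|\lesssim b^{k-1-m}$ within distance $k$ of $A'$ for $0\le m\le k-1$.
\end{lemma}

\begin{proof}
Let $\zeta_1,\dots,\zeta_d$, with $d\le k-1$, be the complex roots of $q$. Choose distinct $a_1,\dots,a_{k-1}\in A'$ successively, taking $a_l$ to be an unused point nearest to $\zeta_l$ when $l\le d$.

Let $j\in A'$ be different from all the $a_l$. Then $|j-a_l|\le2|j-\zeta_l|$ for $l\le d$. Comparing $q(j)$ with the value of $q$ at a maximizer of $|q|$ gives
\[
|q(j)|\ge\prod_{l\le d}\frac{|j-\zeta_l|}{|j-\zeta_l|+|A'|}\ge\prod_{l\le k-1}\frac{|j-a_l|}{3|A'|}.
\]
Let $Q$ be the solution of $\nabla^{k-1}Q=s$ that vanishes at $a_1,\dots,a_{k-1}$. Its divided difference at $j,a_1,\dots,a_{k-1}$ is $Q_j/\prod_l(j-a_l)$, and has modulus at most $1$ by (F2). This proves the first bound.

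For $m\le k-2$, (F2) at $m+1$ zeros of $Q$ shows that $\nabla^mQ$ takes both a nonnegative and a nonpositive value on $A'$. The second bound follows by downward induction on $m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cap}]
Let $b=|A|$, let $q$ attain $\Lambda(A)$, and let $w$ be supported in $A$ with $Dw\ge-\mu$. Since $\sum_jq(j)(Dw)_j=0$, we have $\sum_jq(j)|(Dw)_j|\le2\Lambda(A)$. Apply Lemma~\ref{lem:test} with $s_y=\sign(w_{y+1}-w_y)$. Summation by parts gives
\[
\sum_y|w_{y+1}-w_y|=\Big|\sum_jQ_j(Dw)_j\Big|\lesssim b^{k-1}\Lambda(A).
\]
Hence $\norm w\lesssim b^{k-1/2}\Lambda(A)$.

Conversely, the maximum of $\pm\sum_{y\in A}w_y$ over such $w$ is at most $\sqrt b\,\capa(A)$. By linear programming duality there are $Q^\pm\ge0$ on $A'$ with $D^\top Q^\pm=\mp1$ on $A$ and $\sum_{A'}Q^\pm_j\mu_j\le\sqrt b\,\capa(A)$. Then $Q^++Q^-$ is the restriction to $A'$ of an element of $\Pol$. Its maximum is at least that of $Q^+$. That maximum is $\gtrsim b^k$ by (F3), because $Q^+$ is a polynomial whose $k$th difference has modulus one. Normalizing gives $\Lambda(A)\lesssim b^{1/2-k}\capa(A)$.
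\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
The claim is trivial for bounded $r$, so assume that $r$ is large. Put $A_0=B(x,r/3)$ and $U=\norm u_{B(x,r/2)}$. Then $A_0'\subseteq[n-k]$. There is $q\in\Pol$ with $\max_{A_0'}|q|=1$ and
\begin{equation}\label{eq:neg}
\sum_{j\in A_0'}\big(q(j)(Du)_j\big)_-\lesssim\sigma r^{1/2-k}.
\end{equation}
Indeed, if $\capa(A)<\sigma$, we take the minimizer for $\Lambda(A_0)$ and use $Du\ge-\mu$ and Lemma~\ref{lem:cap}. If $Du$ has at most $k-1$ sign changes, we take $q$ with $q\cdot Du\ge0$ on $A_0'$.

Choose $0\le\chi\le1$ equal to $1$ on $B(x,r/4)$ and supported in $A_0$, with $|\nabla^m\chi|\lesssim r^{-m}$ for $m\le k$. By (F1) with $F=q$, and (F3),
\[
\Big|\sum_j\chi_jq(j)(Du)_j\Big|\lesssim r^{1/2-k}U .
\]
Together with \eqref{eq:neg}, this yields
\[
\sum_j\chi_j|q(j)||(Du)_j|\lesssim r^{1/2-k}(U+\sigma).
\]
Let $s_y=\sign(u_{y+1}-u_y)$ if $y,y+1\in B(x,r/4)$, and $s_y=0$ otherwise. Take $Q$ from Lemma~\ref{lem:test} for $A_0$, and apply (F1) with $F=Q$. Since $\chi=1$ on the support of $D^\top Q=(-1)^k\nabla s$,
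\[
\sum_{y,\,y+1\in B(x,r/4)}|u_{y+1}-u_y|\le\sum_j\chi_j|Q_j||(Du)_j|+Cr^{-1/2}U\lesssim r^{-1/2}(U+\sigma).
\]
The maximum of $|u|$ on $B(x,r/4)$ is at most this variation plus $Cr^{-1/2}U$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}

Write $\theta_0=\Pi(\theta^*)$ and $u=\Pi(\theta^*+z)-\theta_0$.

\paragraph{Step 1: eliminating $\theta^*$.}
The Karush--Kuhn--Tucker conditions state that $\Pi(y)-y=D^\top\lambda(y)$, where $\lambda(y)\ge0$ is supported in $[n-k]$ and $\lambda_j(y)(D\Pi(y))_j=0$ for all $j$. Put $\Phi=\lambda(\theta^*+z)-\lambda(\theta^*)$. Then, on all of $\Z$,
\begin{equation}\label{eq:kkt}
D^\top\Phi=u-z,\qquad\Phi_j(Du)_j\le0 .
\end{equation}

\paragraph{Step 2: an adaptive scale.}
Call an interval $A$ \emph{pinned} if there are $j_0<\dots<j_k$ in $A'$ such that the numbers $(-1)^l\Phi_{j_l}$ are all nonnegative or all nonpositive. By \eqref{eq:kkt}, if $A$ is not pinned, then $Du$ has at most $k-1$ sign changes on $A'$.

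Call $A$ \emph{large} if it is pinned and $\capa(A)\ge\sigma$. An interval containing a large interval is large. So is every $A\not\subseteq[n]$, because $\Phi$ then vanishes at $k+1$ points of $A'$. Define
\[
\ell_x\coloneqq\min\{r\in\{1,2,\dots\}:B(x,r)\text{ is large}\}.
\]
Then $\ell_x\ge h_x$ and $|\ell_{x+1}-\ell_x|\le1$. Since $B(x,\ell_x-1)$ is not large, Lemma~\ref{lem:var} gives
\begin{equation}\label{eq:reg}
V(u;B(x,\ell_x/4))\lesssim\ell_x^{-1/2}\big(\norm u_{B(x,\ell_x/2)}+\sigma\big).
\end{equation}

For each $x$, let $A_x=\{a,\dots,b\}\subseteq B(x,\ell_x)$ be minimal under inclusion among the large intervals containing $x$. Let $j_0,\dots,j_k$ be the points that pin it. For $m\le k-1$, one of the divided differences of $\Phi$ at $j_0,\dots,j_m$ and at $j_1,\dots,j_{m+1}$ is nonnegative, and the other is nonpositive. By (F2), $\nabla^m\Phi$ takes both a nonnegative and a nonpositive value on $\{a-k+m,\dots,b\}$.

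The increments of $\nabla^{k-1}\Phi$ are $(-1)^k(u-z)$. Hence $|\nabla^{k-1}\Phi|\le\sum_{A_x}|u_y|+S(z;A_x)$ on $\{a-1,\dots,b\}$. Each reduction of the order by one multiplies this bound by at most $|A_x'|\lesssim\ell_x$. Therefore
\begin{equation}\label{eq:flux}
\sum_{m=1}^k\ell_x^{-m}|\nabla^{k-m}\Phi_{x-m}|\lesssim\frac1{\ell_x}\Big(\sum_{y\in A_x}|u_y|+S(z;A_x)\Big).
\end{equation}

\paragraph{Step 3: a weighted energy inequality.}
Apply (F4) to $\ell$ with $x_0=i$. Let $\varepsilon\in(0,1)$ be chosen later. The constants below do not depend on $\varepsilon$ until it is fixed. Define a smooth function $\omega$ by $\omega(x_m)=e^{-\varepsilon|m|}$, interpolating on each $[x_m,x_{m+1}]$ by a rescaled copy of one monotone profile that is constant near its ends. By (F4), $\omega\asymp e^{-\varepsilon|m|}$ on $I_m^*$, and
\begin{equation}\label{eq:weight}
|\nabla^m\omega_x|\lesssim\varepsilon\,\omega_x\ell_x^{-m}\quad(1\le m\le k),\qquad
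\Big|\log\frac{\omega_x}{\omega_y}\Big|\lesssim\varepsilon\Big(1+\sum_{t=x}^y\frac1{\ell_t}\Big)\quad(x\le y).
\end{equation}
Put $\En=\sum_x\omega_xu_x^2$. By \eqref{eq:kkt}, $\sum_j\omega_j\Phi_j(Du)_j\le0$. Expanding this sum by (F1), and using \eqref{eq:flux} and \eqref{eq:weight}, we obtain
\begin{equation}\label{eq:energy}
\En\le T_1+C\varepsilon(T_2+T_3),
\end{equation}
where
\[
T_1=\sum_x\omega_xz_xu_x,\qquad
T_2=\sum_x\frac{\omega_x|u_x|}{\ell_x}S(z;A_x),\qquad
T_3=\sum_x\frac{\omega_x|u_x|}{\ell_x}\sum_{y\in A_x}|u_y| .
\]

\paragraph{Step 4: the noise terms.}
Let
\[
\xi_m=L_m^{-1/2}S(z;B(x_m,2L_m)),\qquad X=\sum_{m\in\Z}e^{-\varepsilon|m|}(\xi_m^2+\sigma^2).
\]
The weight $\omega$ is monotone on each $I_m$. Abel summation, \eqref{eq:reg} and the bounded overlap of the $I_m^*$ give
\[
T_1\lesssim\sum_me^{-\varepsilon|m|}\xi_m\big(\norm u_{I_m^*}+\sigma\big)\lesssim\sqrt{X\En}+X .
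\]
For $x\in I_m$ we have $A_x\subseteq B(x_m,2L_m)$. Hence $T_2\lesssim\sum_me^{-\varepsilon|m|}\xi_m\norm u_{I_m}\lesssim\sqrt{X\En}$.

\paragraph{Step 5: the quadratic term.}
We claim that $T_3\lesssim\En$ for all small $\varepsilon$. This is where the minimality of $A_x=\{a,\dots,b\}$ is used. It implies that $\{a+1,\dots,b-1\}$ is not large, so
\[
\ell_t\ge1+\min\{t-a,b-t\}\qquad(t\in A_x).
\]
We also have $\ell_t\ge\ell_x-|t-x|$. Together these give $\ell_t\ge\min\{\ell_x/2,\,b-t+1\}$ for $x\le t\le b$. Since $b-x<\ell_x$, it follows that
\[
\sum_{t=x}^y\frac1{\ell_t}\le3+\log\frac{\ell_x}{b-y+1}\qquad(x\le y\le b).
\]
By \eqref{eq:weight}, $\omega_x/\omega_y\lesssim(\ell_x/(b-y+1))^{1/3}$ when $\varepsilon$ is small. The symmetric bound holds for $a\le y\le x$. Consequently
\[
\frac1{\ell_x}\sum_{y\in A_x}(\omega_x/\omega_y)^{3/2}\lesssim1 .
\]
Let $g=\omega^{1/2}|u|$, and let $\mathcal M$ be the centered Hardy--Littlewood maximal operator on $\Z$, which is bounded on $\ell^{4/3}(\Z)$. H\"older's inequality with exponents $3$ and $3/2$ yields
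\[
T_3=\sum_x\frac{g_x}{\ell_x}\sum_{y\in A_x}\Big(\frac{\omega_x}{\omega_y}\Big)^{1/2}g_y
\lesssim\sum_xg_x\big(\mathcal M(g^{3/2})_x\big)^{2/3}\lesssim\norm g^2=\En .
\]
This proves the claim.

Now fix $\varepsilon=\varepsilon(k)$ so small that $C\varepsilon T_3\le\En/2$ in \eqref{eq:energy}. Then $\En\lesssim\sqrt{X\En}+X$, and hence $\En\lesssim X$. By \eqref{eq:reg} at $x=i$,
\begin{equation}\label{eq:ui}
u_i^2\lesssim X/L_0 .
\end{equation}

\paragraph{Step 6: removing the dependence on the scale.}
We have $h\le L_0$, $2^{-|m|}\le L_m/L_0\le2^{|m|}$ and $|x_m-i|\le2^{|m|}L_0$. Thus every dyadic $A\subseteq B(x_m,2L_m)$ satisfies
\[
|A|\le4L_m,\qquad\rho(A)\lesssim\frac{4^{|m|}L_0^2}{h|A|}.
\]
Any interval is a disjoint union of dyadic intervals, at most two of each length. For $\gamma\le1/4$, summing a geometric series gives
\[
\xi_m\lesssim\norm z_{i,h}\big(8^{|m|}L_0/h\big)^\gamma .
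\]
Choose $\gamma\in(0,1/4]$ with $8^{2\gamma}\le e^{\varepsilon/2}$. Then $X\lesssim(\sigma^2+\norm z_{i,h}^2)(L_0/h)^{2\gamma}$. Since $L_0\ge h$, \eqref{eq:ui} gives $u_i^2\lesssim(\sigma^2+\norm z_{i,h}^2)/h$. \qed

\subsection{Proof of Lemma~\ref{lem:alt}}

Let $A=B(i,h)$, so that $A\subseteq[n]$ and $\capa(A)\ge\sigma$.

\paragraph{Step 1: creating slack.}
We construct $\bar\theta\in\K$ with $\norm{\bar\theta-\theta_0}\lesssim\sigma$ and
\begin{equation}\label{eq:slack}
(D\bar\theta)_j\ge\tau\quad\text{for }j\in A'\cap[n-k],\qquad\text{where }\tau\gtrsim\sigma h^{-k-1/2}.
\end{equation}
Suppose first that $A'\subseteq[n-k]$. Put $t=\sigma/\capa(A)\in(0,1]$ and $\tau=t\Lambda(A)/|A'|$. By Lemma~\ref{lem:cap}, $\tau$ has the required order. Every $q\in\Pol$ that is nonnegative on $A'$ satisfies $\sum_{A'}q(j)(t\mu_j-\tau)\ge0$. By Farkas' lemma there is $w$ supported in $A$ with $Dw\ge\tau-t\mu$ on $A'$. Then $\theta_0+w/t\in\K$, so $\norm w\le t\capa(A)=\sigma$. Take $\bar\theta=\theta_0+w$.

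If instead $\max A>n-k$, put $a=\min A$ and $\tau=\sigma h^{-k-1/2}$. Add to $\theta_0$ the vector that equals $\tau\binom{y-a+k}{k}$ for $y\ge a$ and $0$ for $y<a$. Its $k$th difference is $\tau$ for $j\ge a-k$ and $0$ otherwise. Its norm is $\lesssim\sigma$, because $n-a\lesssim h$. The case $\min A\le k$ follows from the symmetry $\theta_y\mapsto(-1)^k\theta_{n+1-y}$ of $\K$.

\paragraph{Step 2: making a neighborhood of $i$ rigid.}
Let $\alpha\le1/4$ be a small constant and $h_*=\max\{8k,2/\alpha\}$. If $h\le h_*$, take $\theta'=\bar\theta$ and $h'=1$.

Otherwise let $J=B(i,\alpha h)$, $j_*=\min J'$ and $h'=\alpha h/2$. As $w$ ranges over the vectors supported in $J$ with $\bar\theta+w\in\K$, the restriction of $D(\bar\theta+w)$ to $J'$ ranges over all nonnegative vectors that have the same inner products with $\Pol$ as the restriction of $D\bar\theta$. This set is compact. Choose $\theta'=\bar\theta+w$ to maximize $(D\theta')_{j_*}$. This is a canonical representation in the sense of moment theory \cite{KS}.

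By linear programming duality there is $q\in\Pol$, nonnegative on $J'$, with $q(j_*)\ge1$ and $q(j)(D\theta')_j=0$ for $j\in J'\setminus\{j_*\}$. By Lemma~\ref{lem:cap}, the interval $J\setminus\{\min J\}$ has capacity zero at $\theta'$. Hence $h_i(\theta',s)\ge h'$ for all $s>0$.

To bound $w$, apply Lemma~\ref{lem:var} to $u=\theta'-\theta_0$ with $x=i$ and $r=h$. Since $|J|\le3\alpha h$ and $\norm u\le\norm w+C\sigma$,
\[
\norm w\le\norm u_J+C\sigma\le C\sqrt\alpha\,(\norm w+\sigma)+C\sigma .
\]
For small $\alpha$ this gives $\norm w\lesssim\sigma$.

\paragraph{Step 3: moving the $i$th coordinate.}
Let $\chi_y=\chi_0((y-i)/h)$, where $\chi_0$ is a fixed smooth function that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Put
\[
\theta''=\theta'+c\sigma h^{-1/2}\chi .
\]
The sequence $D\chi$ is supported in $A'$ and satisfies $|D\chi|\lesssim h^{-k}$. When $h>h_*$, it vanishes on $J'$, while $D\theta'=D\bar\theta$ outside $J'$. By \eqref{eq:slack}, $\theta''\in\K$ if $c$ is small. When $h>h_*$, we also have $D\theta''=D\theta'$ on $J'$, so $h_i(\theta'',s)\ge h'$ for all $s>0$. Finally, $\norm{\theta''-\theta'}\lesssim\sigma$ and $\theta''_i-\theta'_i=c\sigma/\sqrt h$. \qed

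\end{document}
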